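# Quantifying the Value of Preview for Safety Control Without Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that sees disturbances in advance can keep a constrained system safe from more initial states. For linear systems with convex compact constraints, under stabilizability and interior-point assumptions, Liu and Ozay proved that the projection of the maximal robust controlled invariant set onto the state space converges exponentially in the preview horizon $p$. This projection records only the most favorable preview. In this work, we remove the projection and keep their assumptions. We show that the full invariant set fills all but an exponentially small fraction of the volume of its disturbance-collaborative outer bound. The safe initial states also converge exponentially along almost every realization of a stationary ergodic disturbance, provided its slack in the disturbance set has a finite logarithmic moment. In the worst case, it suffices to shrink the outer bound by a relative amount $O(1/p)$, or by an exponentially small amount if the system tolerates a dilated disturbance set. Examples show that these orders and the order of the moment cannot be improved in general. Finally, given a positive safety margin and exact state measurements, we prove exponential convergence for noisy preview and for disturbances with different preview horizons.

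**Index Terms.** Controlled invariant sets, preview control, safety regret.

## I. Introduction

Many safety-critical systems can measure a disturbance before it acts. A vehicle observes the road ahead, and a wind turbine observes the incoming wind. Such preview enlarges the set of states from which the constraints can be enforced forever. It also adds dimensions to the invariant set that must be computed, so a designer needs to know how much safety is lost by using only $p$ steps of it.

Liu and Ozay [1] studied this question through the maximal robust controlled invariant set (RCIS) $C_p$ of the system whose state consists of the plant state and the next $p$ disturbances. Their main theorem says that the projection of $C_p$ onto the plant state converges exponentially. A state belongs to this projection as soon as it is safe for *some* preview. A controller does not choose its preview, so the theorem does not bound the loss for the preview actually observed. Section VI-B gives a system satisfying the assumptions of [1] whose projection has converged at $p=2$, while the loss along one disturbance sequence is at least $1$ for every $p\ge1$.

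In this work, we compare $C_p$ itself with the outer bound $\bar C_p$ introduced in [1]. This bound consists of the state–preview pairs that would be safe if all later disturbances cooperated. Our contributions are as follows; the first two hold under the assumptions of [1].

- We bound the loss for each individual preview. It follows that $\operatorname{vol}(C_p)/\operatorname{vol}(\bar C_p)$ tends to $1$ exponentially. The loss also decays exponentially almost surely for stationary ergodic disturbances satisfying a logarithmic moment condition (Sections IV-A and IV-B).
- We prove $(1-\varepsilon)\bar C_p\subseteq C_p$ with an explicit $\varepsilon=O(1/p)$, which is exponentially small if the system tolerates a dilated disturbance set. The same theorem covers all intermediate projections, and its coarsest case is the exponential convergence proved in [1] (Section IV-C).
- For stabilizable systems with a convex compact safe set, a positive margin and exact state measurements, we prove uniform exponential decay for noisy preview and for unequal preview horizons (Section V). Both settings are left open in [1].
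- We give polytopic examples showing that the orders of decay and the order of the moment are optimal in general (Section VI).

### A. Related Works

The closest results are [1, Theorem 4 and Corollary 2], recalled as Theorem 1 below. They rest on the convergence of backward reachable sets of one time-invariant system, a subject also treated in [3], [4]. That argument uses the previewed disturbances as control inputs, which is not possible when the preview is prescribed. Comparing volumes was proposed in [2] as a way to select a horizon. For quadratic and $H_\infty$ criteria without hard constraints, convergence to the infinite-preview performance is shown in [5], [6]. Constrained designs with partial or uncertain preview appear in [7], [8]. We are not aware of an earlier general convergence rate for the unprojected sets.

Our trajectory construction combines three known devices. They are convex combinations of safe controllers from interpolating control [9], a stabilized error state from tube-based model predictive control (MPC) [10], and slow changes of policy paid for by a constraint buffer [11]. Here no robust buffer is assumed, and we create one from the slack of the observed disturbances.

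**Notation:** We write $d_{i:j}=(d_i,\dots,d_j)$, and boldface letters denote sequences. The map $\pi_k$ sends $(x,d_{0:p-1})$ to $(x,d_{0:k-1})$, so $\pi_0$ keeps only $x$. The Euclidean Hausdorff distance is $d_H$. The gauge of $D$ is $|d|_D=\inf\{\lambda>0\mid d\in\lambda D\}$. Empty sums are $0$ and empty products are $1$.

## II. Preliminaries

### A. Linear systems with preview

Consider the system
$$\Sigma:\quad x_{t+1}=Ax_t+Bu_t+Ed_t \tag{1}$$
with safe set $S\subseteq\mathbb R^{n+m}$ and disturbance set $D\subseteq\mathbb R^l$. Let $X$ be the projection of $S$ onto $x$, and let $R$ be the Euclidean diameter of $X$. A *trajectory* is a sequence $(x_t,u_t,d_t)_{t\ge0}$ satisfying (1), with $d_t\in\mathbb R^l$. It is *safe* if $(x_t,u_t)\in S$ for all $t$.

The augmented system $\Sigma_p$ has state $(x,d_{0:p-1})\in\mathbb R^n\times D^p$. Under an input $u$ and a new disturbance $d_p\in D$, it moves to $(Ax+Bu+Ed_0,d_{1:p})$. A set $C\subseteq\mathbb R^n\times D^p$ is an *RCIS* if each of its points admits an input $u$ with $(x,u)\in S$ whose successor lies in $C$ for every $d_p\in D$. The union of all RCISs is the maximal RCIS $C_p$.

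Let $\bar C_p$ be the set of all $(x_0,d_{0:p-1})$ arising from safe trajectories with $d_t\in D$ for every $t$. This is the maximal controlled invariant set of $\Sigma_p$ when the new disturbance is treated as a second input. In [1], the sets $C_p$, $\bar C_p$ and $\bar C_0$ are called $C_{max,p}$, $C_{max,p,co}$ and $C_{max,co}$.

### B. Safety regret without projection

For a sequence $\mathbf d$ in $D$ of length at least $p$, define the slice $C_p(\mathbf d)=\{x\mid (x,d_{0:p-1})\in C_p\}$, and define $\bar C_p(\mathbf d)$ likewise. For an infinite $\mathbf d$, let $C_\infty(\mathbf d)$ be the set of initial states of safe trajectories with disturbance $\mathbf d$. These are the states that are safe with infinite preview, and
$$C_p(\mathbf d)\subseteq C_\infty(\mathbf d)\subseteq\bar C_p(\mathbf d). \tag{2}$$

**Definition 1.** The *pathwise regret* and the *volume regret* are
$$r_p(\mathbf d)=d_H\big(C_p(\mathbf d),\bar C_p(\mathbf d)\big),\qquad v_p=1-\frac{\operatorname{vol}(C_p)}{\operatorname{vol}(\bar C_p)}.$$

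By (2), $r_p(\mathbf d)$ bounds the gap to infinite preview, whatever the disturbances beyond the horizon turn out to be.

### C. Assumptions

The following are Assumptions 1–4 of [1], after the translation of the equilibrium to the origin made in [1, Remark 1].

**Assumption 1.** The pair $(A,[B\ E])$ is stabilizable.

**Assumption 2.** $S$ and $D$ are compact convex sets.

**Assumption 3.** The origin is an interior point of $S\times D$ and, for some $p_0\ge0$, of $\pi_0(C_{p_0})$.

**Theorem 1** ([1, Theorem 4 and Corollary 2]). *Under Assumptions 1–3, there are $c>0$ and $a\in(0,1)$ such that $(1-ca^p)\bar C_0\subseteq\pi_0(C_p)\subseteq\bar C_0$ for all large $p$.*

Our proofs do not use Theorem 1. Some of our bounds improve when the system can tolerate disturbances larger than those in $D$.

**Definition 2.** For $\sigma\in[0,1)$, let $D_\sigma=D/(1-\sigma)$, and let $C_p^\sigma$ be the maximal RCIS obtained by replacing $D$ with $D_\sigma$. We call $\sigma$ a *margin* if $C_p^\sigma\neq\emptyset$ for some $p$.

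Under Assumption 3, $\sigma=0$ is always a margin.

## III. The Structure of the Slices of the Maximal RCIS

In this section, we develop a way to certify that a state is safe for a prescribed preview. Proofs are collected in the Appendix.

### A. The slice at zero preview

We begin with elementary facts. Part (i) is known from [2, Theorem 1] and [1, proof of Lemma 1].

**Lemma 1.** *Under Assumption 2, the following hold, also with $D_\sigma$ in place of $D$.*

*(i) $C_p$ and $\bar C_p$ are convex and compact, and $C_p\times D\subseteq C_{p+1}$.*

*(ii) If $(x,u)\in S$, $d\in D$ and $(Ax+Bu+Ed,\mathbf d)\in C_p$, then $(x,d,\mathbf d)\in C_{p+1}$.*

*(iii) If $C_p\ne\emptyset$, then $C_p(\mathbf d)\neq\emptyset$ for every $\mathbf d\in D^p$.*

Assumptions 1 and 3 both allow the disturbance to help the controller. The next lemma shows that this help can be dispensed with.

**Lemma 2.** *Under Assumptions 1–3, there are a matrix $K$, a norm $\|\cdot\|$ on $\mathbb R^n$, a scalar $\rho\in[0,1)$ and an integer $q\ge1$ such that every $e$ with $\|e\|\le1$ satisfies*
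$$\|(A+BK)e\|\le\rho,\qquad (e,Ke)\in S, \tag{3}$$
$$(e,0,\dots,0)\in C_q. \tag{4}$$

For the rest of Sections III and IV, Assumptions 1–3 are in force. We fix a margin $\sigma$, possibly zero, and data as in Lemma 2. By Lemma 1(i), we may increase $q$ so that also $C_q^\sigma\ne\emptyset$. Define
$$M=\max_{x\in X}\|x\|,\qquad \gamma=\frac{1-\rho}{3(M+1)}. \tag{5}$$

### B. Blending safe trajectories

**Definition 3.** A *schedule* is a sequence of nonnegative weights $(\theta_t,\beta_t,\mu_t)_{t\ge0}$ such that
$$\theta_t+\beta_t+\mu_t=1,\qquad |\theta_{t+1}-\theta_t|+|\beta_{t+1}-\beta_t|\le3\gamma\mu_t. \tag{6}$$

**Lemma 3.** *Given a schedule and safe trajectories $(x'_t,u'_t,d'_t)$ and $(x''_t,u''_t,d''_t)$, let $e_0=0$ and*
$$
\begin{aligned}
e_{t+1}&=(A+BK)e_t+(\theta_t-\theta_{t+1})x'_{t+1}+(\beta_t-\beta_{t+1})x''_{t+1},\\
(x_t,u_t,d_t)&=\theta_t(x'_t,u'_t,d'_t)+\beta_t(x''_t,u''_t,d''_t)+(e_t,Ke_t,0).
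\end{aligned}\tag{7}
$$
*Then $(x_t,u_t,d_t)$ is a safe trajectory and $\|e_t\|\le\mu_t$ for all $t$. This uses only (3), (5) and the convexity of $S$.*

We take the first trajectory to rely on cooperation beyond the horizon, and the second to be robust. The weight $\mu_t$ reserves part of the safe set for correcting the error caused by moving from the first to the second. A transfer that is complete $q$ steps before the end of the preview certifies membership in $C_p$.

**Lemma 4.** *Let $p\ge q$ and $T=p-q$. Consider a schedule with $\theta_t=0$ and $\beta_t=\beta_T$ for all $t\ge T$. For each $\mathbf d''\in D_\sigma^p$ there is $z''\in X$ with the following property. If $(x',\mathbf d')\in\bar C_p$ and $d_t:=\theta_td'_t+\beta_td''_t\in D$ for $0\le t<p$, then*
$$(\theta_0x'+\beta_0z'',d_{0:p-1})\in C_p.$$

## IV. Quantifying the Value of a Given Preview

### A. A bound for each disturbance sequence

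Let $p\ge q$, $T=p-q$ and $\mathbf d\in D^p$. Define the *slack* $\delta_j$, the *effective slack* $s_t$ for $0\le t\le T$, and a product $w$ by
$$
\delta_j=1-(1-\sigma)|d_j|_D,\qquad
s_t=\min_{0\le j<p}(1+\gamma)^{|t-\min(j,T)|}\,\delta_j,\qquad
w=\prod_{t=0}^{T-1}\frac1{1+\gamma s_t}. \tag{8}
$$

**Theorem 2.** *Let Assumptions 1–3 hold and let $\sigma\ge0$ be a margin. For all $p\ge q$ and $\mathbf d\in D^p$, there is $z\in X$ such that*
$$(1-w)\,\bar C_p(\mathbf d)+wz\subseteq C_p(\mathbf d)\subseteq\bar C_p(\mathbf d). \tag{9}$$
*In particular, $r_p(\mathbf d)\le Rw$.*

Intuitively, each previewed step removes a fraction of the regret of order $\gamma s_t$. A disturbance close to the boundary lowers $s_t$ over a window whose length is of order $\gamma^{-1}\ln(1/\delta_j)$. Since $s_t\ge\min_j\delta_j\ge\sigma$, we obtain the following corollary.

**Corollary 1.** *In the setting of Theorem 2, if $\delta_j\ge\delta\ge0$ for all $j<p$, then $r_p(\mathbf d)\le R(1+\gamma\delta)^{q-p}$. In particular,*
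$$\sup_{\mathbf d\in D^p}r_p(\mathbf d)\le R(1+\gamma\sigma)^{q-p}. \tag{10}$$

### B. Exponential decay without a margin

When $\sigma=0$, the supremum in (10) need not tend to zero (Section VI-B). Corollary 1 is also of little use for a uniformly random preview, whose smallest slack is of order $1/p$. The product in (8) resolves this difficulty, because the windows of small effective slack typically cover only part of the horizon. This gives our main result.

**Theorem 3.** *Let Assumptions 1–3 hold, and take $\sigma=0$, so that $\delta_j=1-|d_j|_D$.*

*(i) There are $c>0$ and $a\in(0,1)$ such that $v_p\le ca^p$ for all $p\ge q$.*

*(ii) Let $\mathbf d$ be a stationary ergodic process in $D$ with $\mathbb E\ln(1/\delta_0)<\infty$. There is $a\in(0,1)$ such that, almost surely, $r_p(\mathbf d)\le a^p$ for all large $p$.*

*(iii) Let $\mathbf d$ be i.i.d. in $D$ with $\mathbb E\,\delta_0^{-\alpha}<\infty$ for some $\alpha>0$. There are $c>0$ and $a\in(0,1)$ such that $\mathbb E\,r_p(\mathbf d)\le ca^p$ for all $p\ge q$.*

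The constants depend on the system and, in (ii) and (iii), on the law of $\mathbf d$. Probability only describes which preview is observed. Every state in $C_p(\mathbf d)$ remains safe against all continuations of that preview.

### C. Convergence of $C_p$ and of its projections

We next allow the preview to be scaled together with the state. This yields convergence in the worst case, even with zero margin.

**Theorem 4.** *Let Assumptions 1–3 hold and let $\sigma\ge0$ be a margin. For all $p\ge q$ and $0\le k\le p$,*
$$(1-\varepsilon_{p,k})\,\bar C_k\subseteq\pi_k(C_p)\subseteq\bar C_k, \tag{11}$$
*where*
$$\varepsilon_{p,k}=\Big(1+\gamma\sum_{t=0}^{p-q-1}h_t\Big)^{-1},\qquad h_t=(1+\gamma\sigma)^{\min(t,k)}(1+\gamma)^{\max(t-k,0)}. \tag{12}$$

For $k=0$, we get $\varepsilon_{p,0}=(1+\gamma)^{q-p}$. This recovers Theorem 1 with different constants, which we do not claim to be smaller. For $k=p$, nothing is projected, and
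$$
\varepsilon_{p,p}=
\begin{cases}
\dfrac1{1+\gamma(p-q)}, & \sigma=0,\\[2ex]
\dfrac{\sigma}{(1+\gamma\sigma)^{p-q}-1+\sigma}, & \sigma>0.
\end{cases}
$$
Thus the outer bound $\bar C_p$ of [1] is asymptotically exact.

**Remark 1.** Let $F_p$ be the set of $(x_0,\mathbf d)\in\mathbb R^n\times D^p$ for which some inputs give $(x_t,u_t)\in S$ for $t<p-q$ and $(x_{p-q},d_{p-q:p-1})\in C_q$. This is the feasible domain of an MPC whose terminal set does not depend on $p$. Shifting a feasible input sequence and appending an input admissible for $C_q$ shows that $F_p$ is an RCIS. The proof of Lemma 4 produces points of $F_p$, so Theorems 2–4 remain true with $F_p$ in place of $C_p$. The bounds can therefore be achieved without computing $C_p$.

## V. Noisy Preview and Multiple Preview Horizons

In this section, the controller measures the state exactly but sees the disturbances through a sensor. For each lead time $k\ge0$ and each $d\in D$, let $H_k(d)$ be a nonempty set of possible readings. Examples are additive noise, $H_k(d)=d+V_k$, and quantization.

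A *scenario* is a sequence of blocks $\omega_j=(d_j,y_{0,j},\dots,y_{j,j})$, $j\ge0$, with $d_j\in D$ and $y_{t,j}\in H_{j-t}(d_j)$. Here $y_{t,j}$ is the forecast of $d_j$ issued at time $t$. Every such sequence is allowed. Its *initial forecast* is $\mathbf y=(y_{0,j})_{j\ge0}$.

A controller with horizon $p\le\infty$ selects $u_t$ from $x_0,\dots,x_t$ and the readings $y_{s,j}$ with $s\le t$ and $s\le j<s+p$. Let $W_p(\mathbf y)$ be the set of initial states from which one such controller is safe in all scenarios whose initial forecast agrees with $\mathbf y$ for $j<p$. Then $W_p(\mathbf y)\subseteq W_{p+1}(\mathbf y)\subseteq W_\infty(\mathbf y)$.

The next assumption replaces Assumptions 1–3. The set $D$ may be any nonempty set.

**Assumption 4.** The pair $(A,B)$ is stabilizable, and $S$ is convex and compact with the origin in its interior. For some $q\ge0$ and $\sigma\in(0,1)$, the set $W_q(\mathbf y)$ defined with $(1-\sigma)S$ in place of $S$ is nonempty for every initial forecast $\mathbf y$.

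The first sentence of Assumption 4 provides $K$, $\rho$ and a norm satisfying (3). Hence (5) defines a constant $\gamma>0$ that depends only on $A$, $B$ and $S$.

**Theorem 5.** *Under Assumption 4, for all finite $p\ge q$ and all initial forecasts $\mathbf y$,*
$$d_H\big(W_p(\mathbf y),W_\infty(\mathbf y)\big)\le R(1+\gamma\sigma)^{-p}.$$

The benchmark $W_\infty$ uses the same sensor with an unlimited horizon. The sensor enters the bound only through $q$ and $\sigma$.

**Remark 2.** Suppose that channel $i$ of the disturbance is previewed for $p_i\ge0$ steps, and consider making the horizons infinite on a set $I$ of channels. Let $H_k$ reveal channel $i$ exactly when $i\in I$ or $k<p_i$, and put $p=\min_{i\in I}p_i$. The safe initial states for the original horizons lie between $W_p(\mathbf y)$ and $W_\infty(\mathbf y)$. If Assumption 4 holds with $q\le p$, the gain is therefore at most $R(1+\gamma\sigma)^{-p}$.

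## VI. Examples

### A. One-dimensional system

Take $x_{t+1}=2x_t+u_t+d_t$, with $S=[-2,2]\times[-1,1]$ and $D=[-1,1]$. By [1, Section VI-A], for $p\ge1$ the slice $C_p(\mathbf d)$ is the interval with center $-\sum_{t<p}2^{-t-1}d_t$ and radius $1-2^{-p}$. Taking $p$ backward steps from $\bar C_0=[-2,2]$ shows that $\bar C_p(\mathbf d)$ has the same center and radius $1+2^{-p}$. Hence $r_p(\mathbf d)=2^{1-p}$ and $v_p=2/(2^p+1)$, so Theorem 3 cannot be improved to superexponential decay.

### B. Two-dimensional systems with a small margin

For $g\in(0,1]$ and $\sigma\in[0,1/2]$, put $b=1+g\sigma/2$ and consider
$$
\begin{gathered}
\xi_{t+1}=b\,\xi_t+g\,(u_t+d^{(1)}_t),\qquad \eta_{t+1}=d^{(2)}_t,\\
S=\{|\xi|+|\eta|\le2,\ |u|\le1\},\qquad D=[-(1-\sigma),1-\sigma]\times[-1,1].
\end{gathered}\tag{13}
$$
The first disturbance uses up control authority. The second forces the controller to leave room in the state constraint.

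**Theorem 6.** *System (13) satisfies Assumptions 1–3, has margin $\sigma$, and admits $q=1$ and $\gamma=g/12$. For $p\ge1$, the constant sequence $d_t^*=(1-\sigma,0)$ satisfies*
$$r_p(\mathbf d^*)\ge(1+6\gamma\sigma)^{-p-1}.$$
*Moreover, every $\varepsilon\in[0,1]$ with $(1-\varepsilon)\bar C_p\subseteq C_p$ satisfies*
$$\varepsilon\ge\Big(2+12\gamma\sum_{t=0}^{p}(1+6\gamma\sigma)^t\Big)^{-1}.$$

For $\gamma\le1/12$ and $\sigma\le1/2$, these bounds match (10) and the case $k=p$ of (12), up to absolute constants in the prefactor and the exponent. In particular, the order $1/p$ is attained at $\sigma=0$.

Now take $g=1$ and $\sigma=0$. From any $x\in X$, the choice $u=-\xi/2$, $d=0$ leads into $[-1,1]^2$, and the proof of Theorem 6 shows that $[-1,1]^2\times D\subseteq C_1$. By Lemma 1(ii), $\pi_0(C_2)=X=\bar C_0$. The safety regret of [1] thus vanishes for $p\ge2$, although $r_p(\mathbf d^*)\ge1$ for all $p\ge1$.

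### C. Three-dimensional system with lasting loss of control authority

Let $D=[-1,1]$ and
$$\phi_{t+1}=2\phi_t+u^{(1)}_t,\qquad \xi_{t+1}=\xi_t+u^{(2)}_t,\qquad \eta_{t+1}=d_t, \tag{14}$$
with the safe set given by
$$|\phi|,|\eta|,|u^{(1)}|\le1,\quad |\xi|\le2,\quad |u^{(2)}|\le1-\phi,\quad 2\eta\le1+\phi,\quad \xi\le2+\eta.$$
A disturbance near $1$ forces $\phi$ near $1$. This nearly disables $u^{(2)}$ until $\phi$ has recovered, which explains the windows in (8).

**Theorem 7.** *System (14) satisfies Assumptions 1–3. For $\mathbf d=(1,0,0,\dots)$, we have $r_p(\mathbf d)\ge1/\sqrt2$ for all $p\ge1$. There is also an i.i.d. sequence in the interior of $D$ such that $\mathbb E[(\ln(1/\delta_0))^\alpha]<\infty$ for every $\alpha\in(0,1)$, yet $\inf_{p\ge1} r_p(\mathbf d)>0$ with positive probability.*

So the first moment in Theorem 3(ii) cannot be replaced by any lower moment. The lower bounds on $r_p$ in Theorems 6 and 7 are witnessed by points of $C_\infty(\mathbf d)$. They therefore also apply to the distance between $C_p(\mathbf d)$ and $C_\infty(\mathbf d)$.

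## VII. Conclusion

In this work, we showed that the assumptions of [1] control the whole invariant set of the augmented system. Its regret decays exponentially in volume and along stationary ergodic disturbances with a logarithmic moment. The worst-case scaling gap is $O(1/p)$, and it is exponentially small with a positive margin. With a margin and exact state measurements, exponential decay also holds for noisy preview and unequal horizons. Nonlinear dynamics, and noisy preview without a margin, are not covered by these results.

## Appendix

### A. Proof of Lemma 1

The dynamics are linear and $S$ is convex and compact, so the convex hull and the closure of an RCIS are RCISs. Hence $C_p\subseteq X\times D^p$ is convex and compact. The same argument applies to the maximal controlled invariant set $\bar C_p$. Ignoring the last previewed value shows that $C_p\times D$ is an RCIS of $\Sigma_{p+1}$. This proves (i).

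In (ii), every successor of $(x,d,\mathbf d)$ under $u$ lies in $C_p\times D\subseteq C_{p+1}$. Adding this point to $C_{p+1}$ therefore gives an RCIS, and maximality proves the claim.

For (iii), start anywhere in $C_p$, use inputs that keep the state in $C_p$, and feed in the entries of $\mathbf d$ as new disturbances. After $p$ steps, the preview equals $\mathbf d$. ∎

### B. Proof of Lemma 2

*Step 1: $(A,B)$ is stabilizable.* Otherwise, the Hautus test gives a complex $\psi\ne0$ and $|\lambda|\ge1$ with $\psi^*A=\lambda\psi^*$ and $\psi^*B=0$. By Assumption 1, $\psi^*E\ne0$. Choose $\hat d$ with $\pm\hat d\in D$ and $\chi:=\psi^*E\hat d\ne0$.

The scalar $\zeta_t=\psi^*x_t$ obeys $\zeta_{t+1}=\lambda\zeta_t+\psi^*Ed_t$, whatever the input. By the parallelogram law, one of the choices $d_t=\pm\hat d$ gives $|\zeta_{t+1}|^2\ge|\zeta_t|^2+|\chi|^2$. Starting in $C_{p_0}$ and making this choice for all $t\ge p_0$ drives the state out of the bounded set $X$. This contradicts invariance.

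*Step 2: a preliminary norm.* Choose $K$ such that $\Phi=A+BK$ is Schur stable, and a norm in which $\Phi$ has induced norm $\rho<1$. By Lemma 1(i), we may assume $p_0\ge1$. By Assumption 3, we can scale the norm so that its unit ball $\Omega$ lies in $\pi_0(C_{p_0})$ and (3) holds. Let $M_0=\max_{x\in X}\|x\|$, and choose $\nu>0$ with $-D\subseteq\nu D$. Fix an integer $J$ so large that $\tau:=\nu p_0/J$ satisfies $\tau(M_0+1)\le1/2$, and put $q=J+p_0$.

*Step 3: averaging over delays.* Let $x\in\Omega$. For $0\le k<J$ we have $\Phi^kx\in\Omega$, so $(\Phi^kx,\mathbf c^k)\in C_{p_0}$ for some $\mathbf c^k\in D^{p_0}$. Let $\mathbf d^k\in D^q$ consist of $k$ zeros, then $\mathbf c^k$, then $J-k$ zeros. Applying Lemma 1(ii) $k$ times with the feedback $K$, and then Lemma 1(i), gives $(x,\mathbf d^k)\in C_q$.

By convexity, $(x,\bar{\mathbf d})\in C_q$ for $\bar{\mathbf d}=J^{-1}\sum_k\mathbf d^k$. At any position, at most $p_0$ of the sequences $\mathbf d^k$ are nonzero. Hence $\bar d_t\in(p_0/J)D$, and $-\bar{\mathbf d}/\tau\in D^q$. Lemma 1(iii) gives $z\in X$ with $(z,-\bar{\mathbf d}/\tau)\in C_q$. A second convex combination cancels the preview:
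$$\frac{x+\tau z}{1+\tau}\in C_q(\mathbf 0).$$
This point is within $\tau(M_0+1)\le1/2$ of $x$. Therefore $\Omega\subseteq C_q(\mathbf 0)+\frac12\Omega$.

Both sets are convex and compact, so comparing support functions gives $\frac12\Omega\subseteq C_q(\mathbf 0)$; this is Rådström's cancellation law [12]. Doubling the norm preserves (3) and yields (4). ∎

### C. Proof of Lemma 3

By (7),
$$Ax_t+Bu_t+Ed_t=\theta_tx'_{t+1}+\beta_tx''_{t+1}+(A+BK)e_t=x_{t+1}.$$
Let $\Delta_t=|\theta_{t+1}-\theta_t|+|\beta_{t+1}-\beta_t|$. By (5) and (6), $(M+1)\Delta_t\le(1-\rho)\mu_t$. If $\|e_t\|\le\mu_t$, then
$$\|e_{t+1}\|\le\rho\mu_t+M\Delta_t\le\mu_t-\Delta_t\le\mu_{t+1}.$$
Since $e_0=0$, the bound holds for all $t$. By (3), $(e_t,Ke_t)\in\mu_tS$. Thus $(x_t,u_t)\in\theta_tS+\beta_tS+\mu_tS=S$. ∎

### D. Proof of Lemma 4

Extend $\mathbf d''$ by zeros. By Lemma 1(iii), choose $z''$ with $(z'',d''_{0:q-1})\in C_q^\sigma$. Invariance gives a safe trajectory from $z''$ with disturbance $\mathbf d''$ such that $(x''_t,d''_{t:t+q-1})\in C_q^\sigma$ for all $t$. Given $(x',\mathbf d')\in\bar C_p$, take a safe trajectory that starts with these data, and blend the two trajectories by Lemma 3.

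For $T\le t<p$ we have $d_t=\beta_Td''_t$. Also $(e_T,\mathbf 0)\in\mu_TC_q$ by (4). Hence
$$(x_T,d_{T:p-1})=\beta_T(x''_T,d''_{T:p-1})+(e_T,\mathbf 0)\in G,$$
where $G=(\beta_TC_q^\sigma+\mu_TC_q)\cap(\mathbb R^n\times D^q)$ and $\beta_T+\mu_T=1$.

We claim that $G$ is an RCIS of $\Sigma_q$. Write a point of $G$ as $\beta_Tg_1+\mu_Tg_2$ with $g_1\in C_q^\sigma$ and $g_2\in C_q$. Take admissible inputs $u_1$ and $u_2$ that keep $g_1$ and $g_2$ in their respective sets, and apply $\beta_Tu_1+\mu_Tu_2$. The resulting state–input pair lies in $S$ by convexity. For any new disturbance $d\in D\subseteq D_\sigma$, the successor is the same convex combination of the successors of $g_1$ and $g_2$ under $d$. Its preview entries remain in $D$, so it lies in $G$.

Therefore $(x_T,d_{T:p-1})\in C_q$. Applying Lemma 1(ii) $T$ times gives $(x_0,d_{0:p-1})\in C_p$, where $x_0=\theta_0x'+\beta_0z''$. ∎

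### E. Proof of Theorem 2

Put $s_t=s_T$ for $t>T$. Taking $j=t$ in (8) shows that $0\le s_t\le\delta_t\le1$ for all $t<p$. Also, $s_{t+1}\le(1+\gamma)s_t$ and $s_t\le(1+\gamma)s_{t+1}$, so $|s_{t+1}-s_t|\le\gamma s_t$. Define
$$w_t=\prod_{i=t}^{T-1}\frac1{1+\gamma s_i},\qquad \theta_t=1-w_t,\qquad \beta_t=w_t(1-s_t),\qquad \mu_t=w_ts_t.$$
For $t<T$, we have $\theta_t-\theta_{t+1}=w_{t+1}-w_t=\gamma\mu_t$ and
$$|\beta_{t+1}-\beta_t|\le(w_{t+1}-w_t)(1-s_{t+1})+w_t|s_{t+1}-s_t|\le2\gamma\mu_t.$$
For $t\ge T$, the weights are constant and $\theta_t=0$. So they form a schedule as in Lemma 4.

For $t<p$, let $d''_t=d_t/(1-s_t)$ if $s_t<1$. Then $(1-\sigma)|d''_t|_D=(1-\delta_t)/(1-s_t)\le1$, so $d''_t\in D_\sigma$. If $s_t=1$, then $\delta_t=1$ and $d_t=0$, and we set $d''_t=0$. In both cases, $\theta_td_t+\beta_td''_t=d_t$.

Lemma 4 with $\mathbf d'=\mathbf d$ gives one point $z''\in X$ such that
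$$(1-w)x'+w(1-s_0)z''\in C_p(\mathbf d)\quad\text{for all }x'\in\bar C_p(\mathbf d).$$
This is (9) with $z=(1-s_0)z''\in X$. The displayed point is within Euclidean distance $Rw$ of $x'$. ∎

### F. Proof of Theorem 3

In each case below, $\delta_j>0$ almost surely. For $\tau\in(0,1)$, define
$$\kappa=\ln(1+\gamma\tau),\qquad N_j=\mathbf 1\{\delta_j<\tau\}\Big(1+\frac{2\ln(1/\delta_j)}{\ln(1+\gamma)}\Big).$$
If $s_t<\tau$, then some $j<p$ satisfies $\delta_j<\tau$ and $|t-\min(j,T)|<\ln(1/\delta_j)/\ln(1+\gamma)$. A given $j$ accounts for at most $N_j$ such times $t$. Every other $t<T$ contributes a factor at most $e^{-\kappa}$ to $w$. Thus
$$w\le\exp\Big(-\kappa(p-q)+\kappa\sum_{j<p}N_j\Big). \tag{15}$$

*Part (ii).* By dominated convergence, $\mathbb EN_0\le1/2$ for small $\tau$. Birkhoff's ergodic theorem gives $p^{-1}\sum_{j<p}N_j\to\mathbb EN_0$ almost surely. By (15), $\limsup_p p^{-1}\ln w\le-\kappa/2$. Since $r_p(\mathbf d)\le Rw$, the claim holds with $a=e^{-\kappa/4}$.

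*Part (iii).* Let $\lambda=\frac\alpha2\ln(1+\gamma)$. Then $e^{\lambda N_0}\le e^\lambda\delta_0^{-\alpha}$, so $\mathbb Ee^{\lambda N_0}\to1$ as $\tau\to0$ by dominated convergence. Fix $\tau$ with $\mathbb Ee^{\lambda N_0}\le e^{\lambda/2}$ and $\kappa\le\lambda$. Jensen's inequality gives $\mathbb Ee^{\kappa N_0}\le e^{\kappa/2}$. By independence and (15),
$$\mathbb Ew\le e^{\kappa q}e^{-\kappa p/2}. \tag{16}$$
Theorem 2 completes the proof of (iii).

*Part (i).* Let the $d_j$ be independent and uniform on $D$. Then $\mathbb P(\delta_0<s)=1-(1-s)^l\le ls$ for $s\in[0,1]$. Hence $\mathbb E\delta_0^{-1/2}<\infty$, and (16) applies. By (9),
$$\operatorname{vol}\bar C_p(\mathbf d)-\operatorname{vol}C_p(\mathbf d)\le\big(1-(1-w)^n\big)\operatorname{vol}\bar C_p(\mathbf d)\le nw\operatorname{vol}X.$$
Integrating over $D^p$ gives
$$\operatorname{vol}\bar C_p-\operatorname{vol}C_p\le n\,(\operatorname{vol}X)(\operatorname{vol}D)^p\,\mathbb Ew.$$

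By Lemma 1(i), $\operatorname{vol}\bar C_p\ge(\operatorname{vol}C_q)(\operatorname{vol}D)^{p-q}$. By (4), Lemma 1(iii) and convexity, the slice of $C_q$ over each point of $\frac12D^q$ contains a ball of radius $1/2$ in the norm $\|\cdot\|$. So $\operatorname{vol}C_q>0$, and
$$v_p\le\frac{n\,(\operatorname{vol}X)(\operatorname{vol}D)^q}{\operatorname{vol}C_q}\,e^{\kappa q}e^{-\kappa p/2}.\qquad∎$$

### G. Proof of Theorem 4

The right inclusion follows from $C_p\subseteq\bar C_p$ and $\pi_k(\bar C_p)=\bar C_k$.

For the left inclusion, write $\varepsilon=\varepsilon_{p,k}$ and $T=p-q$. Start from $(\theta_0,\beta_0,\mu_0)=(1-\varepsilon,0,\varepsilon)$. For $t<T$, let
$$
\theta_{t+1}=\theta_t-\gamma\mu_t,\qquad
\beta_{t+1}=\beta_t+\mathbf 1\{t<k\}(1-\sigma)\gamma\mu_t,\qquad
\mu_{t+1}=1-\theta_{t+1}-\beta_{t+1}.
$$
Keep the weights constant from time $T$ on. By induction, $\mu_t=\varepsilon h_t$ for $t\le T$. Hence $\theta_t$ decreases to
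$$\theta_T=1-\varepsilon-\gamma\varepsilon\sum_{t<T}h_t=0.$$
All weights are nonnegative and satisfy (6), so Lemma 4 applies. By construction, $\theta_t+\beta_t/(1-\sigma)=1-\varepsilon$ for all $t<k$.

Take $(x',d'_{0:k-1})\in\bar C_k$ and extend it to a point $(x',\mathbf d')\in\bar C_p$. Set $d''_t=d'_t/(1-\sigma)$ for $t<k$, and $d''_t=0$ otherwise. The blended disturbance equals $(1-\varepsilon)d'_t$ for $t<k$ and $\theta_td'_t$ for $k\le t<p$, so it lies in $D$. Lemma 4 gives a point of $C_p$ whose image under $\pi_k$ is $(1-\varepsilon)(x',d'_{0:k-1})$. ∎

### H. Proof of Theorem 5

Fix $\mathbf y$ and a scenario $\omega^0$ with initial forecast $\mathbf y$. Assumption 4 gives a state $z\in X$ and a horizon-$q$ controller $\mathcal K''$ that keeps the system in $(1-\sigma)S$ from $z$. In particular, $W_p(\mathbf y)$ and $W_\infty(\mathbf y)$ are nonempty. Let $x'\in W_\infty(\mathbf y)$, with a safe controller $\mathcal K'$.

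Let $\omega$ be the actual scenario, whose initial forecast agrees with $\mathbf y$ for $j<p$. Form $\omega'$ from the blocks $\omega_j$ for $j<p$ and $\omega^0_j$ for $j\ge p$. This is a scenario with initial forecast $\mathbf y$. Consider two simulated trajectories.

1. Run $\mathcal K'$ from $x'$ in $\omega'$. This gives a safe trajectory with $d'_t=d_t$ for $t<p$.
2. Run $\mathcal K''$ from $z$ in $\omega$, and divide the trajectory by $1-\sigma$. This gives a safe trajectory with $d''_t=d_t/(1-\sigma)$.

A horizon-$p$ controller can carry out both simulations online. At time $t$, it recovers $Ed_s=x_{s+1}-Ax_s-Bu_s$ for every $s<t$. The first simulation needs actual readings $y_{s,j}$ only for $j<p\le s+p$, and the second only for $j<s+q\le s+p$. All remaining data come from the fixed scenario $\omega^0$.

Let $w_t=(1+\gamma\sigma)^{\min(t-p,0)}$ and $(\theta_t,\beta_t,\mu_t)=(1-w_t,(1-\sigma)w_t,\sigma w_t)$. This is a schedule because $0\le w_{t+1}-w_t\le\gamma\mu_t$. The input $u_t$ in (7) depends only on the simulations up to time $t$, so it defines a horizon-$p$ controller.

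The blended disturbance is $(1-w_t)d'_t+w_td_t$. It equals $d_t$, because $d'_t=d_t$ for $t<p$ and $w_t=1$ for $t\ge p$. Thus the safe trajectory of Lemma 3 is the actual closed-loop trajectory from $(1-w_0)x'+w_0z$. This state lies in $W_p(\mathbf y)$ and is within $Rw_0$ of $x'$. ∎

### I. Proof of Theorem 6

The input $u=-d^{(1)}-\sigma\xi/2$ keeps $\xi$ constant, and shows that $[-1,1]^2\times D$ is an RCIS of $\Sigma_1$. The input $u=-d^{(1)}$ shows that $\{0\}\times[-2,2]\times D_\sigma\subseteq C_1^\sigma$. Conditions (3) and (4) hold with the maximum norm, $K=[-1\ \ 0]$, $\rho=1-3g/4$ and $q=1$. So Assumptions 1–3 hold, $M=2$, $\gamma=g/12$ and $b=1+6\gamma\sigma$.

Under $\mathbf d^*$, the input $u=-1$ holds the state at $x^*=(2,0)$. Hence $x^*\in C_\infty(\mathbf d^*)\subseteq\bar C_p(\mathbf d^*)$.

Along any safe trajectory, $\zeta_t=2-\xi_t$ satisfies $\zeta_{t+1}\le b\zeta_t+g(1-\sigma-d_t^{(1)})$, because $u_t\ge-1$. A point $(x_0,\mathbf d)\in C_p$ has a safe trajectory with $d_p=(1-\sigma,1)$. This forces $\zeta_{p+1}\ge1$, and so
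$$1\le b^{p+1}\zeta_0+g\sum_{t=0}^{p-1}b^{p-t}\big(1-\sigma-d^{(1)}_t\big). \tag{17}$$
For $\mathbf d=\mathbf d^*$, we obtain $\zeta_0\ge b^{-p-1}$, which is the first bound.

For the second bound, apply (17) to $(1-\varepsilon)(x^*,d^*_{0:p-1})$. Since $2b^{p+1}=2+g\sigma\sum_{t=0}^pb^t$,
$$1\le\varepsilon\Big(2b^{p+1}+g(1-\sigma)\sum_{t=1}^pb^t\Big)\le\varepsilon\Big(2+g\sum_{t=0}^pb^t\Big).\qquad∎$$

### J. Proof of Theorem 7

Here $[B\ E]=I$, and $S\times D$ is a polytope with the origin in its interior. The input $(1-2\phi,0)$ shows that
$$\{0\le\phi\le1,\ |\xi|\le1,\ |\eta|\le1,\ 2\eta\le1+\phi\}\subseteq C_0.$$
Every state in $[-\frac14,\frac14]^3$ enters this set safely under the input $(-2\phi,0)$ and $d=0$. By Lemma 1(ii), Assumption 3 holds with $p_0=1$.

Let $\mathbf d$ have entries in $[0,1]$, and put
$$\delta_j=1-d_j,\qquad Z_t=\min_{0\le j<t}2^{t-j}\delta_j,\qquad Z=\sum_{t\ge1}Z_t.$$
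The constant input $(-1,0)$ shows that $(1,2,0)\in C_\infty(\mathbf d)$.

For $x_0\in C_p(\mathbf d)$, take a safe trajectory whose disturbance starts with $(d_{0:p-1},-1)$. The constraints give $1-\phi_{j+1}\le2\delta_j$ for $j<p$, and $1-\phi_{t+1}\le2(1-\phi_t)$ for all $t$. Hence $|u_t^{(2)}|\le1-\phi_t\le Z_t$ for $1\le t\le p$. Since $\eta_{p+1}=-1$ forces $\xi_{p+1}\le1$, we get $\xi_0\le1+(1-\phi_0)+Z$, that is, $\phi_0+\xi_0\le2+Z$. Comparing with the point $(1,2,0)$ gives
$$r_p(\mathbf d)\ge(1-Z)/\sqrt2\quad\text{for all }p\ge1. \tag{18}$$
For $\mathbf d=(1,0,0,\dots)$ we have $Z=0$, which proves the first claim.

For the second claim, let $\delta_j=2^{-L_j}$, where the $L_j\ge4$ are i.i.d. with $\mathbb P(L_j>\ell)=4/\ell$ for $\ell\ge4$. All moments of $L_j$ of order less than one are finite. We estimate $Z$ as in random covering problems [13]. We have $Z_t\le2^{-3}$, and for $\ell\ge3$,
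$$\mathbb P(Z_t>2^{-\ell})=\prod_{i=1}^t\Big(1-\frac4{i+\ell}\Big)\le\exp\Big(-2\sum_{i=1}^t\frac1{i+\ell}\Big)\le\Big(\frac{\ell+1}{t+\ell+1}\Big)^2.$$
The sum of the right-hand side over $t\ge1$ is at most $\ell+1$. Therefore
$$\mathbb EZ\le\int_3^\infty(\ell+1)\,2^{-\ell}\ln2\;d\ell=\frac{4+1/\ln2}{8}<1.$$
So $Z<1$ with positive probability, and (18) completes the proof. ∎
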